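# Competing with Every Mixture of Blocks over Block-Cyclic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization over block-cyclic data, where $M$ blocks supply $n$ samples each and every block receives its own predictor. Existing multi-chain methods compete with two benchmarks: the best model for the uniform mixture of blocks, and the best model for each single block. We show that one set of predictors can compete with the best model for every mixture $w$ of blocks, without knowing $w$. The error is

$$O\Big(\frac1{\sqrt{Mn}}+H^2(w,\bar w)\sqrt{\frac{\log M}{n}}\Big),$$

where $H$ is the Hellinger distance and $\bar w$ is the uniform mixture. A change of mixture therefore costs the square of its size, whereas worst-case regret bounds must pay the first power. The result holds for Lipschitz convex losses in any dimension, with one subgradient query per sample. It is optimal within a factor $\sqrt{\log M}$ for every $w$, up to relabeling the blocks, and neither of its two coefficients can be improved. We also show that the optimal error against an arbitrary family of coalitions of blocks is given by the family's Gaussian width, up to logarithmic factors.

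## 1 Introduction

In federated learning, the clients available for training change with the time of day. Eichner et al. (2019) modeled this by block-cyclic data: training passes repeatedly through $M$ blocks, each with its own distribution. They showed that a single model can be very slow to learn in this order, and that one predictor per block restores the i.i.d. rate. Ding et al. (2020) extended the approach to parallel clients with heterogeneous data.

Once each block has its own predictor, there is a choice of benchmark. Pooling all blocks uses $Mn$ samples, but it only competes with the best common model. Training blocks separately competes with each block's own optimum, but it uses only $n$ samples. Both papers therefore run two kinds of chains and combine them, by pluralistic hedging in the first and by multi-chain parallel SGD (MC-PSGD) in the second.

These two benchmarks are the center and the vertices of the simplex of mixtures. The mixture that matters after deployment is usually neither. Devices are used at different hours from those at which they train, some blocks may drop out, and a group of similar blocks could have trained on its own. This raises the question behind both methods: how well can one set of predictors compete with the best model for every mixture?

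Suppose that the weight of each block changes by a factor between $1-\delta$ and $1+\delta$. Interpolating the two known guarantees adds an error of about $\delta/\sqrt n$, and no worst-case regret bound can do better. We show that the true cost is about $\delta^2/\sqrt n$.

The reason is as follows. A competitor can profit from reweighting only if its advantage over our predictors varies across blocks. The same variation lets us move toward that competitor in the blocks where it appears better. An advantage of size $s/\sqrt n$, with $s\le1$, gives the competitor $\delta s/\sqrt n$ and gives us about $s^2/\sqrt n$. The difference is at most of order $\delta^2/\sqrt n$. The difficulty is to collect this gain against all competitors at once, in any dimension, using only subgradients.

Our contributions are as follows. (1) We propose **Balanced SGD** (B-SGD), which returns a predictor and a two-sided affine certificate for each block. Its error against any finite family of mixtures is bounded by the Gaussian width of the family. (2) We propose **Gated Multi-Chain SGD** (GMC-SGD), which uses the certificates to obtain the squared Hellinger bound for all mixtures. This is our main result. It also holds for finite hypothesis classes without convexity. (3) We prove lower bounds for both results. In particular, the two log-free rates stated for MC-PSGD cannot hold together for general convex losses.

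Table 1 summarizes the bounds.

| Mixture $w$ | From Eichner et al. (2019) | GMC-SGD | Lower bound |
|---|---|---|---|
| uniform | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1/2}$ |
| one block | $\sqrt{\log n}$ | $\sqrt{\log M}$ | $\sqrt{\log M}$, given the first row |
| $Mw_m\in[1-\delta,1+\delta]$ | $M^{-1/2}+\delta\sqrt{\log n}$ | $M^{-1/2}+\delta^2\sqrt{\log M}$ | $M^{-1/2}+\delta^2$ |
| any $w$, with its permutations | $\sqrt{\log n}$ | $M^{-1/2}+H^2\sqrt{\log M}$ | $M^{-1/2}+H^2$ |

*Table 1. Errors in units of $1/\sqrt n$, up to constants. The pooled guarantee of Eichner et al. requires $M=O(n)$.*

## 2 Preliminaries

We follow the notation of Ding et al. (2020). There are $N$ clients and $C$ cycles. Each cycle visits $M\ge2$ blocks in order, and a visit lasts $K$ iterations, so $T=CMK$. Client $i$ has distribution $D_m^i$ in block $m$. We write

$$D_m=\frac1N\sum_{i=1}^N D_m^i,\qquad F_m(x)=\mathbb E_{\xi\sim D_m}f(x,\xi).$$

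A visit to block $m$ supplies $NK$ independent samples from $D_m$, obtained by asking uniformly random clients. Each block thus supplies

$$n=CNK=NT/M$$

samples. To avoid rounding, we take $NK$ to be a multiple of 4.

**Assumption 1 (Bounded Model Parameters).** Models lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}$.

**Assumption 2 (Convexity and Bounded Subgradients).** Each $f(\cdot,\xi)$ is convex on $\mathcal X$, and a query returns a subgradient of norm at most $G$.

These are essentially the assumptions of Eichner et al. (2019). Unlike Ding et al. (2020), we assume neither smoothness nor strong convexity, but we bound subgradients surely rather than in mean square. We rescale so that $G=B=1$. In general, every error bound is multiplied by $GB$.

An algorithm returns predictors $\hat x_1,\dots,\hat x_M\in\mathcal X$. For weights $w\in\mathbb R_+^M$, its error is

$$\mathcal E(w)=\sum_{m=1}^M w_m\,\mathbb E F_m(\hat x_m)-\min_{u\in\mathcal X}\sum_{m=1}^M w_mF_m(u).\tag{1}$$

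A *mixture* is a weight vector that sums to one. The algorithm does not know $w$. The weights may depend on the distributions in any way, but not on the samples. We write $\bar w$ for the uniform mixture, $\mathbf e_m$ for the $m$-th unit vector, and $\mathbf 1_S$ for the indicator of a nonempty *coalition* $S\subseteq\{1,\dots,M\}$. The squared Hellinger distance and the Gaussian width are

$$H^2(w,q)=\sum_m(\sqrt{w_m}-\sqrt{q_m})^2,\qquad \mathcal G(\mathcal W)=\mathbb E_{\zeta\sim\mathcal N(0,I_M)}\max_{w\in\mathcal W}|\langle \zeta,w\rangle|.$$

Logarithms are natural, and $c_0$ denotes a universal constant that may change between occurrences.

Earlier work on block-cyclic data treats special cases of (1). Eichner et al. (2019, Theorem 4) prove $\mathcal E(\mathbf e_m)=O(\sqrt{\log n/n})$, together with $\mathcal E(\bar w)=O(1/\sqrt{Mn})$ when $M=O(n)$. They build on the asymmetric regret bounds of Even-Dar et al. (2008). Ding et al. (2020, Theorem 2) state the same pair without the logarithm for smooth, strongly convex losses.

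Time-selection regret and multi-group learning handle a finite list of weightings or groups, and pay the logarithm of its length (Blum and Mansour, 2007; Blum and Lykouris, 2020; Tosh and Hsu, 2022). For the $2^M$ ways of perturbing $\bar w$, this is no better than separate training. Mohri et al. (2019) and Agarwal and Zhang (2022) seek one model that is robust to the mixture. One model cannot make (1) small: if $F_1(x)=x=-F_2(x)$, its error is at least $\delta$ on one of the mixtures $(\frac{1\pm\delta}2,\frac{1\mp\delta}2)$, whatever the value of $n$.

Gains from treating many weakly observed problems together go back to Robbins (1951); see Gupta and Kallus (2019) for stochastic optimization. Negative quadratic terms also appear in model aggregation (Audibert, 2007; Liang et al., 2015). There they come from curvature of the loss, which is absent here.

## 3 Algorithm Design

We first describe B-SGD, and then GMC-SGD, which runs it three times. Both process samples one at a time in the order of arrival.

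### 3.1 Balanced SGD

B-SGD works over any compact convex subset $\mathcal U$ of the unit ball of a Euclidean space, with $k$ samples per block. Write $\tilde u=(1,u)$ and $\mathcal K=\{\tau\tilde u:\tau\ge0,\ u\in\mathcal U\}$. If the subgradient at $x$ is $g$, the linearized regret against $u$ is $\langle r,\tilde u\rangle$, where $r=(\langle g,x\rangle,-g)$.

The algorithm replaces $r$ by a vector $v$ that overstates this regret, and accumulates these vectors in one sum $V_m$ per block. It chooses its queries so that prescribed linear combinations of the $V_m$ stay small in norm.

The combinations are given by finitely many nonzero *tests* $a_j\in\mathbb R^M$ with weights $\pi_j>0$. We always include $\bar w$ with weight $1/4$, and each $\mathbf e_m$ with weight $1/(4M)$. Further tests, of total weight at most $1/2$, are optional and may have negative entries. We use the convention $0/0=0$.

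**Algorithm 1: Balanced SGD (B-SGD)**

1. **Input:** domain $\mathcal U$; samples per block $k$; tests $(a_j,\pi_j)$.
2. Set $V_m=0$, $Q_j=0$ and $\eta_j=\|a_j\|^{-1}\sqrt{\log(2/\pi_j)/k}$. Throughout, $Z_j$ denotes $\sum_m a_{jm}V_m$.
3. For each arriving sample, with $m$ its block, execute Lines 4 to 8.
4. Set $Q_j\leftarrow Q_j+a_{jm}^2$ for every $j$.
5. Set $p=\sum_j\pi_je^{-\eta_j^2Q_j}\sinh(\sqrt2\,\eta_ja_{jm})\sinh(\eta_j\|Z_j\|)\,Z_j/\|Z_j\|$.
6. Let $p^+=\tau\tilde x$ be the projection of $p$ onto $\mathcal K$, with $x$ a fixed point of $\mathcal U$ if $\tau=0$. Set $\nu=(p-p^+)/\|p-p^+\|$.
7. Query a subgradient $g$ of the sample's loss at $x$, and set $r=(\langle g,x\rangle,-g)$.
8. Set $v=r-\max\{\langle r,\nu\rangle,0\}\,\nu$ and $V_m\leftarrow V_m+v$.
9. **Return**, for each $m$, the average $\bar x_m$ of the points queried in block $m$, and the certificate $L_m(u)=\langle V_m,\tilde u\rangle/k$.

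With the default tests, Line 5 has two nonzero terms: one shared by all blocks and one belonging to the current block. On $\mathcal X$, a step then takes $O(d)$ operations.

The ingredients of B-SGD are known. The cone is that of Abernethy et al. (2011), and the potential behind Line 5 is that of Spencer (1977). Adding the outputs of several learners, and the correction in Line 8, follow Cutkosky (2019, 2020). We combine them to bound the certificates from both sides, which the next algorithm needs.

### 3.2 Gated Multi-Chain SGD

Put $k=n/4$ and

$$\Lambda=\sqrt{8\log(8M)/k}.$$

Lemma 2 below gives $\|V_m\|\le k\Lambda/\sqrt2$, so $|L_m(u)|\le\Lambda$ on $\mathcal X$. A large value of $L_m(u)$ suggests that $u$ does well in block $m$. Given a base predictor $z_m$, we would therefore like to move from $z_m$ toward $u$ by the fraction

$$\lambda_m(u)=\frac12+\frac{L_m(u)}{2\Lambda}\in[0,1],$$

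which we call the *gate*. The competitor $u$ is unknown. However, the gated point is quadratic in $u$, so it is affine in the matrix $\tilde u\tilde u^\top$, and this matrix can be learned. Define

$$\mathcal U^\star=\operatorname{conv}\big(\{0\}\cup\{\tfrac12\tilde u\tilde u^\top:u\in\mathcal X\}\big),\qquad Y_m(U)=z_m+2A_mU\phi_m,$$

where $A_m=[-z_m\ \ I_d]$ and $\phi_m=(\tfrac12,0)+V_m/(2k\Lambda)$. Then

$$Y_m(0)=z_m,\qquad Y_m(\tfrac12\tilde u\tilde u^\top)=z_m+\lambda_m(u)(u-z_m).\tag{2}$$

Hence $Y_m$ maps $\mathcal U^\star$ into $\mathcal X$. The set $\mathcal U^\star$ lies in the Frobenius unit ball, $\|A_m\|_{\rm op}\le\sqrt2$, and $\|\phi_m\|\le1$. The convex loss $\frac13f(Y_m(U),\xi)$ thus has the subgradient $\frac23A_m^\top g\phi_m^\top$, of norm at most one.

**Algorithm 2: Gated Multi-Chain SGD (GMC-SGD)**

1. In each block, give the first $2k$ samples alternately to Chains 1 and 2. Give the next $k$ to Chain 3, and the last $k$ to the comparison.
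2. **Chain 1.** Run B-SGD on $\mathcal X$. Keep its predictors $z_m$.
3. **Chain 2.** Run B-SGD on $\mathcal X$. Keep its sums $V_m$ and certificates $L_m$.
4. **Chain 3.** Run B-SGD on $\mathcal U^\star$ with losses $\frac13f(Y_m(U),\xi)$. From its predictors $\bar U_m$, set $y_m=Y_m(\bar U_m)$.
5. **Comparison.** For each remaining sample of block $m$, query a subgradient $g$ at a uniformly random point of the segment $[y_m,z_m]$. Let $\hat\Delta_m$ be the average of $\langle g,z_m-y_m\rangle$.
6. Let $\beta_m$ be $\frac12+\hat\Delta_m/(12\Lambda)$, clipped to $[0,1]$.
7. **Return** $\hat x_m=z_m+\beta_m(y_m-z_m)$.

All chains use the same tests. The values $z_m$ and $V_m$ are final before Chain 3 first needs them, and $y_m$ is final before the comparison in block $m$. The algorithm therefore runs in the given order, even when $C=1$. Chains 1 and 2 see the same sequence of block indices, so their outputs are independent and identically distributed.

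Chain 3 is computationally tractable, since $\mathcal U^\star=\{U\succeq0:\operatorname{tr}U\le2U_{00}\le1\}$ by the rank-one decomposition of Sturm and Zhang (2003). The analysis does not use this description.

MC-PSGD selects the chain with the smaller observed loss. Line 6 instead interpolates linearly in the observed difference. This makes the expected improvement equal to half the true difference plus a quadratic gain, up to a negligible clipping error.

## 4 Convergence Analysis

The bounds are stated in terms of the *price* that the tests assign to a weight vector:

$$\rho(w)=\min\Big\{\sum_j|c_j|\,\|a_j\|\sqrt{\log(2/\pi_j)}\ :\ w=\sum_jc_ja_j\Big\}.$$

The price is a norm. The default tests and the bound $\pi_j\le1/2$ give

$$\rho(\bar w)\le\sqrt{\log 8/M},\qquad \rho(\mathbf e_m)\le\sqrt{\log(8M)},\qquad \rho(w)\ge\|w\|.\tag{3}$$

### 4.1 Convergence of Balanced SGD

**Theorem 1.** *Under Assumptions 1 and 2, B-SGD on $\mathcal X$ with $k=n$ satisfies*

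$$\mathcal E(w)\le\sqrt{8/n}\;\rho(w)\qquad\text{for all }w\in\mathbb R^M_+.$$

*For every finite $\mathcal W\subset\mathbb R_+^M$, the optional tests can be chosen so that $\rho(w)\le c_0\,\mathcal G(\mathcal W)$ for all $w\in\mathcal W$.*

**Proof Sketch of Theorem 1.** We use three lemmas, which are proved in Appendix A.

**Lemma 1 (One step).** *If $\|g\|\le1$, the vector $v$ in Line 8 satisfies $\|v\|\le\sqrt2$ and $\langle p,v\rangle\le0$. Moreover, $\langle v,\tilde u\rangle\ge\langle g,x-u\rangle$ for every $u\in\mathcal U$.*

**Lemma 2 (Two-sided certificates).** *Run B-SGD on convex losses with subgradients of norm at most one, and let $F_m$ be the expected loss in block $m$. For every $w\in\mathbb R^M$ and $u\in\mathcal U$, we have surely*

$$\Big\|\sum_mw_mV_m\Big\|\le2\sqrt k\,\rho(w),\qquad\Big|\sum_mw_mL_m(u)\Big|\le\sqrt{8/k}\,\rho(w).\tag{4}$$

*For every fixed $u\in\mathcal U$ and every $m$,*

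$$\mathbb EF_m(\bar x_m)-F_m(u)\le\mathbb EL_m(u).\tag{5}$$

**Lemma 3 (Choosing the tests).** *For every finite $\mathcal W$, there are optional tests with $\max_{w\in\mathcal W}\rho(w)\le c_0\mathcal G(\mathcal W)$.*

Take $u$ to be a minimizer in (1). Multiplying (5) by $w_m$, summing, and applying (4) gives the first claim. The second claim is Lemma 3. ∎

With the default tests, the triangle inequality for $\rho$ charges a general mixture an extra $O(\|w-\bar w\|_1\sqrt{\log M/n})$. This is still first order in the change of mixture.

### 4.2 Convergence of Gated Multi-Chain SGD

**Theorem 2.** *Under Assumptions 1 and 2, GMC-SGD satisfies, for all mixtures $w$ and $q$,*

$$\mathcal E(w)\le\frac{23\,\rho(q)+872\sqrt{\log(8M)}\;H^2(w,q)}{\sqrt n}.\tag{6}$$

*In particular, with only the default tests, every mixture $w$ satisfies*

$$\mathcal E(w)\le\frac{34}{\sqrt{NT}}+872\,H^2(w,\bar w)\sqrt{\frac{M\log(8M)}{NT}}.\tag{7}$$

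**Proof Sketch of Theorem 2.** Lemmas 4 to 6 are proved in Appendix B. Fix $q$ and $u\in\mathcal X$. Write $\langle t\rangle=\sum_mq_mt_m$ and $\epsilon=\sqrt{8/k}\,\rho(q)$. Define the deterministic numbers

$$\ell_m=\mathbb EL_m(u),\qquad b_m=\ell_m-\big(\mathbb EF_m(z_m)-F_m(u)\big),\qquad\gamma_m=\mathbb E\big[F_m(z_m)-F_m(y_m)\big].$$

Here $b_m$ is the slack in the certificate and $\gamma_m$ is the gain of Chain 3. Chains 1 and 2 have the same law, so Lemma 2 gives

$$b_m\ge0,\qquad|\ell_m|\le\Lambda,\qquad|\langle\ell\rangle|\le\epsilon.\tag{8}$$

Let $\bar b_m=\min\{b_m,7\Lambda\}$. The first lemma says that variation of the certificate across blocks is paid for by gain or by slack.

**Lemma 4 (Gain of the gated chain).** *We have $|\gamma_m|\le3\Lambda$, $\langle\gamma\rangle\ge-3\epsilon$, and*

$$\langle\ell^2\rangle\le2\Lambda\big(\langle\gamma\rangle+\langle\bar b\rangle+\tfrac72\epsilon\big).$$

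Chain 3 creates variation of its own, since it can help some blocks and hurt others. The comparison pays for this.

**Lemma 5 (Gain of the comparison).** *For every $m$,*

$$\mathbb EF_m(\hat x_m)\le\mathbb EF_m(z_m)-\frac{\gamma_m}2-\frac{\gamma_m^2}{48\Lambda}+\epsilon.$$

**Lemma 6 (Bounding the variation of the error).** *The numbers $t_m=\ell_m-\bar b_m-\gamma_m/2-\gamma_m^2/(48\Lambda)$ satisfy*

$$\mathbb EF_m(\hat x_m)-F_m(u)\le t_m+\epsilon,\qquad|t_m|\le10\Lambda,\qquad\langle t\rangle+\frac{\langle t^2\rangle}{144\Lambda}\le3\epsilon.$$

To finish, write $H=H(w,q)$ and use the identity

$$w_m=q_m+2\sqrt{q_m}(\sqrt{w_m}-\sqrt{q_m})+(\sqrt{w_m}-\sqrt{q_m})^2.$$

By the Cauchy–Schwarz inequality and Lemma 6,

$$\begin{aligned}\sum_mw_mt_m&\le\langle t\rangle+2H\sqrt{\langle t^2\rangle}+10\Lambda H^2\\&\le\langle t\rangle+\frac{\langle t^2\rangle}{144\Lambda}+154\Lambda H^2\le3\epsilon+154\Lambda H^2.\end{aligned}$$

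Taking $u$ to be a minimizer in (1) gives $\mathcal E(w)\le4\epsilon+154\Lambda H^2$. Substituting $k=n/4$ gives (6), and (3) then gives (7). ∎

Theorem 2 has the following consequences.

- If every $Mw_m$ lies in $[1-\delta,1+\delta]$, then $H^2(w,\bar w)\le\delta^2$. The i.i.d. rate $1/\sqrt{NT}$ therefore holds up to $\delta=(M\log M)^{-1/4}$. A first-order bound preserves it only up to $\delta$ of order $M^{-1/2}$.
- If any $j<M$ blocks are discarded after training, the uniform mixture of the rest has $H^2\le2j/M$. The discarded blocks may have arbitrary distributions.
- Suppose the uniform mixtures on all runs of consecutive blocks are added as tests, with equal weights. Each run $S$ then gets error $O(\sqrt{\log M/(|S|n)})$, which is within $\sqrt{\log M}$ of the rate from pooling its own samples. Nearby mixtures again pay only a second-order term.

Appendix D gives the analogue of (7) for finite hypothesis classes without convexity.

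## 5 Lower Bounds

Our hard instances are one-dimensional. Let $\mathcal X=[-1,1]$ and $f(x,\xi)=-\xi x$, where $\xi\in\{-1,1\}$ has mean $\theta_m$ for every client in block $m$. Then

$$\mathcal E(w)=\max_{u=\pm1}\sum_mw_m\theta_m\,(u-\mathbb E\hat x_m).\tag{9}$$

The bounds below hold for all randomized algorithms, even those that see all $NT$ samples at once.

**Theorem 3.** *Fix an algorithm.*

*(a) For every mixture $w$, there are an instance and a permutation $w'$ of $w$ with*

$$\mathcal E(w')\ge\frac1{\sqrt n}\max\Big\{\frac1{6\sqrt M},\ \frac{H^2(w,\bar w)}{16}\Big\}.$$

*(b) Suppose that $n\ge\log M$ and that $\mathcal E(\bar w)\le a/\sqrt n$ on every instance. For every $h\in[32a,1]$, there are an instance and a block $m$ such that $w=(1-h)\bar w+h\mathbf e_m$ satisfies*

$$H^2(w,\bar w)\le2h,\qquad\mathcal E(w)\ge h\sqrt{\frac{\log(h/(16a))}{8n}}.$$

*(c) Let $\mathcal W$ be any finite set of positive multiples of coalition indicators. There are an instance and a vector $w\in\mathcal W$ with*

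$$\mathcal E(w)\ge\frac{\mathcal G(\mathcal W)}{c_0\sqrt n\,\log^{3/2}(eM)}.$$

*Proof.* See Appendix C. ∎

Part (a) matches (7) within $O(\sqrt{\log M})$ for every shape of mixture.

Part (b) shows that the logarithm in (7) is necessary. Among algorithms with pooled error $O(1/\sqrt{NT})$, the worst error over $\{w:H^2(w,\bar w)\le2h\}$ is $\Omega(h\sqrt{\log M/n})$ for all $h\in[M^{-1/3},1]$, once $M$ is large.

At $h=1$, part (b) rules out the pair $\mathcal E(\bar w)=O(1/\sqrt{NT})$ and $\max_m\mathcal E(\mathbf e_m)=O(\sqrt{M/(NT)})$. Adding $\mu x^2/2$ to the loss changes the error of any mixture by at most $\mu/2$. The log-free rates stated for MC-PSGD therefore cannot hold with constants independent of the strong convexity modulus $\mu$.

Part (c) and Theorem 1 determine which guarantees can be promised to coalitions. Give each coalition $S$ in a family a target $\mathcal E(\mathbf 1_S)\le r_S/\sqrt n$. The targets can all be met if $\mathcal G(\{\mathbf 1_S/r_S\})$ is below a universal constant. They cannot all be met if it exceeds $c_0\log^{3/2}(eM)$.

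Finally, Theorem 2 cannot follow from a worst-case bound on weighted regret. Let an online learner play $x_t\in[-1,1]$ against independent uniform signs $\xi_t$, and let $m_t$ be the block at time $t$. Set

$$R(w,u)=\frac1n\sum_tw_{m_t}\xi_t(u-x_t),\qquad w_m^\pm=\frac{1\pm\delta\sigma_m}M,$$

where $\sigma_m$ is the sign of the sum of the $\xi_t$ in block $m$. By Khintchine's inequality,

$$\mathbb E\,\frac{R(w^+,1)+R(w^-,-1)}2=\frac\delta{Mn}\sum_m\mathbb E\Big|\sum_{t:m_t=m}\xi_t\Big|\ge\frac\delta{\sqrt{2n}}.$$

So some sequence forces first-order regret. Theorem 2 avoids this by using the fact that a block's distribution stays the same across its samples.

## 6 Conclusion

Block-specific predictors can compete with the best model for every mixture of blocks, at a cost governed by the squared Hellinger distance from the training mixture. The pooled and per-block guarantees of multi-chain training are the two extremes of this bound. For prescribed families of coalitions, the Gaussian width determines the optimal error up to logarithmic factors.

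Our guarantees are in expectation and count samples. The algorithms are sequential, and we do not claim the communication savings of local updates. A parallel version for smooth losses remains open, as does a characterization for arbitrary families of weighted mixtures.

## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** The set $\mathcal K$ is a closed convex cone. Hence $\langle\nu,p^+\rangle=0$, and $\langle\nu,\tilde u\rangle\le0$ for all $u\in\mathcal U$. The latter gives

$$\langle v,\tilde u\rangle\ge\langle r,\tilde u\rangle=\langle g,x-u\rangle.$$

Since $\langle r,\tilde x\rangle=0$, we have $\langle v,p^+\rangle=0$. By construction $\langle v,\nu\rangle\le0$, so $\langle v,p\rangle\le0$. Finally, $v$ is either $r$ or an orthogonal projection of $r$, so $\|v\|\le\|r\|\le\sqrt2$. ∎

**Proof of Lemma 2.** Let $z,z'$ be vectors with $\|z'\|\le c$, and put $\omega=\langle z,z'\rangle/(c\|z\|)\in[-1,1]$. Then

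$$\|z+z'\|^2\le\tfrac{1+\omega}2(\|z\|+c)^2+\tfrac{1-\omega}2(\|z\|-c)^2.$$

The function $y\mapsto\cosh\sqrt y$ is increasing and convex on $[0,\infty)$, because its power series has positive coefficients. Therefore

$$\cosh\|z+z'\|\le\cosh\|z\|\cosh c+\omega\sinh\|z\|\sinh c.\tag{10}$$

Consider the potential

$$\Phi=\sum_j\pi_je^{-\eta_j^2Q_j}\cosh(\eta_j\|Z_j\|),$$

which is initially at most one. For a step in block $m$, apply (10) with $z=\eta_jZ_j$, $z'=\eta_ja_{jm}v$ and $c=\sqrt2\eta_j|a_{jm}|$. We have $\cosh c\le e^{\eta_j^2a_{jm}^2}$, and this factor is canceled by the increase of $Q_j$. The remaining terms sum to $\langle p,v\rangle/\sqrt2$, which is nonpositive by Lemma 1. Hence $\Phi\le1$ throughout.

Since $Q_j\le k\|a_j\|^2$, it follows that

$$\eta_j\|Z_j\|\le\log(2/\pi_j)+\eta_j^2Q_j\le2\log(2/\pi_j).$$

Thus $\|Z_j\|\le2\|a_j\|\sqrt{k\log(2/\pi_j)}$. If $w=\sum_jc_ja_j$, then $\sum_mw_mV_m=\sum_jc_jZ_j$. This gives the first bound in (4). The second follows from $\|\tilde u\|\le\sqrt2$.

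Each query point $x$ is independent of the sample on which it is queried. By convexity and Lemma 1, a step in block $m$ satisfies

$$\mathbb E[F_m(x)-F_m(u)]\le\mathbb E\langle g,x-u\rangle\le\mathbb E\langle v,\tilde u\rangle.$$

Averaging over the $k$ steps of the block and applying Jensen's inequality gives (5). ∎

**Proof of Lemma 3.** We use the convex hull form of the majorizing measure theorem (Talagrand, 2005, Section 2.1). It states that for every finite $\mathcal W\subset\mathbb R^M$ there are vectors $a_1,a_2,\dots$ with

$$\|a_j\|\sqrt{\log(j+1)}\le c_0\,\mathcal G(\mathcal W),\qquad\mathcal W\subseteq\operatorname{conv}\{0,a_1,a_2,\dots\}.$$

Finitely many of them suffice. Use the nonzero ones as tests, with $\pi_j=1/(2j(j+1))$. These weights sum to at most $1/2$, and $\log(2/\pi_j)\le3\log(j+1)$. The claim follows from the definition of $\rho$. ∎

## Appendix B: Proof of Theorem 2

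**Proof of Lemma 4.** Condition on all samples of Chains 1 and 2. The maps $Y_m$ are then fixed, and the samples of Chain 3 keep their law. Apply Lemma 2 to Chain 3, multiply by 3, and take expectations. For every fixed $U\in\mathcal U^\star$, this gives numbers $\ell'_m(U)$ with

$$\mathbb EF_m(y_m)-\mathbb EF_m(Y_m(U))\le\ell'_m(U),\qquad|\ell'_m(U)|\le3\Lambda,\qquad|\langle\ell'(U)\rangle|\le3\epsilon.\tag{11}$$

Taking $U=0$ gives $\gamma_m\ge-3\Lambda$ and $\langle\gamma\rangle\ge-3\epsilon$. Lemma 2 for Chain 1 gives $\gamma_m\le\mathbb EF_m(z_m)-\min_{\mathcal X}F_m\le\Lambda$.

Now take $U=\frac12\tilde u\tilde u^\top$. By (2) and convexity,

$$F_m(Y_m(U))\le F_m(z_m)-\lambda_m(u)\big(F_m(z_m)-F_m(u)\big).$$

The gate comes from Chain 2 and $z_m$ comes from Chain 1, so they are independent. Taking expectations and using (11) gives

$$\Big(\frac12+\frac{\ell_m}{2\Lambda}\Big)(\ell_m-b_m)\le\gamma_m+\ell'_m(U).$$

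The first factor lies in $[0,1]$ and $b_m\ge0$. Hence

$$\frac{\ell_m^2}{2\Lambda}\le\gamma_m+\ell'_m(U)-\frac{\ell_m}2+b_m.\tag{12}$$

Inequality (12) remains true with $\bar b_m$ in place of $b_m$. Indeed, if $\bar b_m=7\Lambda$, the new right side is at least $-3\Lambda-3\Lambda-\Lambda/2+7\Lambda=\Lambda/2$, while the left side is at most $\Lambda/2$. Averaging under $q$ and using (8) and (11) proves the lemma. ∎

**Proof of Lemma 5.** Condition on the three chains, and let $\Delta=F_m(z_m)-F_m(y_m)$. Integrating the directional derivative along the segment shows that each of the $k$ terms in $\hat\Delta_m$ has mean $\Delta$. The terms are independent and lie in $[-2,2]$.

Put $\zeta=\hat\Delta_m-\Delta$ and $a=3\Lambda$. Hoeffding's inequality gives

$$\mathbb E(|\zeta|-a)_+\le\int_a^\infty2e^{-ks^2/8}\,ds\le\frac8{ka}(8M)^{-9}\le\sqrt{\frac8{kM}}=:\tau.$$

We have $\tau\le\Lambda\le a/2$. Also $\tau\le\epsilon$, because $\rho(q)\ge\|q\|\ge M^{-1/2}$.

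Let $\operatorname{cl}$ denote clipping to $[-2a,2a]$, so that $\beta_m=\frac12+\operatorname{cl}(\hat\Delta_m)/(12\Lambda)$. If $\Delta\ge0$, then

$$\operatorname{cl}(\Delta+\zeta)\ge\operatorname{cl}(\min\{\Delta,a\}+\zeta)\ge\min\{\Delta,a\}+\zeta-(|\zeta|-a)_+.$$

The case $\Delta<0$ is symmetric. In both cases,

$$\Delta\,\mathbb E\operatorname{cl}(\hat\Delta_m)\ge|\Delta|\big(\min\{|\Delta|,a\}-\tau\big).\tag{13}$$

Define the convex function $\psi$ by $\psi(s)=s^2/4$ for $|s|\le a$, and $\psi(s)=a|s|/2-a^2/4$ otherwise. The right side of (13) is at least $\psi(\Delta)-\tau^2/2$. For $|\Delta|\le a$ this follows from $\tau|\Delta|\le(\tau^2+\Delta^2)/2$, and for $|\Delta|>a$ it follows from $\tau\le a/2$.

Now remove the conditioning. We have $\mathbb E\Delta=\gamma_m$, and $|\gamma_m|\le a$ by Lemma 4. Jensen's inequality gives

$$\mathbb E[\beta_m\Delta]\ge\frac{\gamma_m}2+\frac{\gamma_m^2}{48\Lambda}-\frac{\tau^2}{24\Lambda}.$$

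Since $\tau^2/(24\Lambda)\le\epsilon$ and $F_m(\hat x_m)\le F_m(z_m)-\beta_m\Delta$ by convexity, the lemma follows. ∎

**Proof of Lemma 6.** We have $\mathbb EF_m(z_m)-F_m(u)=\ell_m-b_m\le\ell_m-\bar b_m$, so Lemma 5 gives the first claim. For the second,

$$|t_m|\le\Lambda+7\Lambda+\tfrac32\Lambda+\tfrac9{48}\Lambda\le10\Lambda.$$

For the third, define

$$J=\langle\bar b\rangle+\frac{\langle\gamma\rangle+3\epsilon}2+\frac{\langle\gamma^2\rangle}{48\Lambda}.$$

All three terms are nonnegative, and (8) gives $\langle t\rangle\le\frac52\epsilon-J$. Since $|t_m|\le|\ell_m|+\bar b_m+|\gamma_m|$ and $\bar b_m\le7\Lambda$, Lemma 4 gives

$$\begin{aligned}\langle t^2\rangle&\le3\big(\langle\ell^2\rangle+7\Lambda\langle\bar b\rangle+\langle\gamma^2\rangle\big)\\&\le3\Lambda\Big(2(\langle\gamma\rangle+3\epsilon)+\epsilon+9\langle\bar b\rangle+\frac{\langle\gamma^2\rangle}\Lambda\Big)\le3\Lambda(48J+\epsilon).\end{aligned}$$

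Therefore $\langle t\rangle+\langle t^2\rangle/(144\Lambda)\le\frac52\epsilon+\frac1{48}\epsilon\le3\epsilon$. ∎

## Appendix C: Proof of Theorem 3

Let $P_\theta$ be the joint law of the samples and the algorithm's random seed. Bounding the KL divergence of each sample by its $\chi^2$ divergence gives

$$\mathrm{KL}(P_\theta\|P_0)\le n\|\theta\|^2.\tag{14}$$

Suppose $\theta'$ is obtained from $\theta$ by changing the signs of the coordinates in a set $I$. Compare both with the vector in which those coordinates are zero. Pinsker's inequality gives

$$\mathrm{TV}(P_\theta,P_{\theta'})\le\sqrt{2n}\,\|\theta_I\|.\tag{15}$$

For any nonzero $w\in\mathbb R^M_+$, the two instances $\theta=\pm w/(\|w\|\sqrt{8n})$ are therefore within total variation $1/2$. Averaging (9) over them shows that one of them has

$$\mathcal E(w)\ge\|w\|/\sqrt{32n}.\tag{16}$$

### C.1 Proof of Part (a)

The first term follows from (16) and $\|w\|\ge M^{-1/2}$.

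For the second, let $\alpha_i$ be the $i$-th largest entry of $w$ and $\alpha_i'$ the $i$-th smallest, for $i\le\lfloor M/2\rfloor$. Draw independent uniform signs $u,\sigma_1,\sigma_2,\dots$, and set

$$\theta_{2i-1}=-\theta_{2i}=\sigma_is_i,\qquad s_i=\frac{\alpha_i-\alpha_i'}{4(\alpha_i+\alpha_i')\sqrt n}.$$

Let $(w'_{2i-1},w'_{2i})$ be $(\alpha_i,\alpha_i')$ if $u\sigma_i=1$, and $(\alpha_i',\alpha_i)$ otherwise. If $M$ is odd, the last block gets the median weight and mean zero. Then

$$u\sum_mw'_m\theta_m=\sum_is_i(\alpha_i-\alpha_i').$$

The sign $u$ is independent of $\theta$ and of the predictors. Given these, both blocks of pair $i$ have expected weight $(\alpha_i+\alpha_i')/2$. By (15), $|\mathbb E[\sigma_i\hat x_m]|\le2s_i\sqrt n$ for every $m$. Hence

$$\mathbb E\sum_mw'_m\theta_m\hat x_m\le\sum_i2(\alpha_i+\alpha_i')s_i^2\sqrt n.$$

By (9), the average of $\mathcal E(w')$ over the signs is at least

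$$\frac1{8\sqrt n}\sum_i\frac{(\alpha_i-\alpha_i')^2}{\alpha_i+\alpha_i'}\ge\frac1{8\sqrt n}\sum_i\big(\sqrt{\alpha_i}-\sqrt{\alpha_i'}\big)^2\ge\frac1{8\sqrt n}\sum_m(\sqrt{w_m}-c)^2,$$

where $c$ is a median of the numbers $\sqrt{w_m}$. Put $A=\sum_m\sqrt{w_m/M}\in[0,1]$. The minimum of the last sum over all real $c$ is $1-A^2\ge1-A=H^2(w,\bar w)/2$. ∎

### C.2 Proof of Part (b)

This is a constrained risk argument in the manner of Brown and Low (1996). Put

$$b=\frac h{8\sqrt n},\qquad t^2=\frac12\log\frac h{16a},\qquad s=\frac t{\sqrt n}.$$

Since $h\ge32a$, we have $t\ge1/2$ and $b\le s/4$. By (16), $a\ge1/(6\sqrt M)$. Hence $t^2\le\log M\le n$ and $s\le1$.

Let $P^0$ be the instance in which every block has mean $-b$. On it, $\mathcal E(\bar w)=\frac bM\sum_m\mathbb E^0(1+\hat x_m)$. So there is a block $m$ for which $W=(1+\hat x_m)/2\in[0,1]$ satisfies $\mathbb E^0W\le4a/h$.

Let $P^1$ be obtained by changing the mean of this block to $s$. Then

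$$\mathbb E^0\Big(\frac{dP^1}{dP^0}\Big)^2=\Big(1+\frac{(s+b)^2}{1-b^2}\Big)^n\le e^{2t^2}=\frac h{16a}.$$

The Cauchy–Schwarz inequality gives $\mathbb E^1W\le1/2$, that is, $\mathbb E^1\hat x_m\le0$. Taking $u=1$ in (9), on $P^1$ we get

$$\mathcal E(w)\ge hs-2b\ge\frac{ht}{2\sqrt n},$$

which is the stated bound. Finally, $H^2(w,\bar w)\le\|w-\bar w\|_1\le2h$. ∎

### C.3 Proof of Part (c)

We first treat coalitions with a common target.

**Lemma 7 (Bounding local packings).** *Suppose that $\mathcal E(\mathbf 1_S)\le r/\sqrt n$ on every instance, for all $S$ in a family $\mathcal S$. Let $\kappa\ge1/2$. Let $\mathcal P\subseteq\mathcal S$ have pairwise Hamming distances greater than $\kappa$, and lie within distance $2\kappa$ of a set $S_0$. Then*

$$\log|\mathcal P|\le c_0\,r^2\log(eM)/\kappa.$$

**Proof.** Let $\Gamma=\log|\mathcal P|$, which we may assume is positive. By (16), every $S\in\mathcal S$ has $|S|\le32r^2$, so $\kappa\le64r^2$. This settles the case $\Gamma<3$. Assume $\Gamma\ge3$.

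We choose a prior whose marginals are hard to change by conditioning. The idea comes from correlation rounding (Raghavendra and Tan, 2012). For a law $\mathsf P$ on $\mathcal P$, let $\operatorname{Ent}(\mathsf P)$ be its entropy and let $p_m=\mathsf P(m\in S)$.

The binary entropy satisfies $\mathsf h(p)\le p\log M+1/M$. Applying this to the probabilities of the events $m\in S\triangle S_0$ gives

$$\operatorname{Ent}(\mathsf P)\le\sum_m\mathsf h(p_m)\le2\kappa\log(eM).\tag{17}$$

Set $\chi=\Gamma/(4\kappa\log(eM))$. By (17) for the uniform law, $\chi\le1/2$. Let $\mathsf P$ maximize

$$\operatorname{Ent}(\mathsf P)-\chi\sum_m\mathsf h(p_m).$$

Comparison with the uniform law gives $\operatorname{Ent}(\mathsf P)\ge\Gamma/2$. On the other hand, $\operatorname{Ent}(\mathsf P)\le\log2+(1-\max_S\mathsf P(S))\Gamma$. Hence $\max_S\mathsf P(S)\le3/4$. For independent $S,S'\sim\mathsf P$, it follows that

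$$\bar\kappa:=\mathbb E|S\triangle S'|=2\sum_mp_m(1-p_m)\ge\kappa/4.$$

Take the random instance $\theta=s(\mathbf 1_S-\mathbf 1_{S'})$ with $s=\frac18\sqrt{\chi/n}$. Let $X$ consist of the samples and the seed. Every posterior of $S$ given $X$ is a law on $\mathcal P$. The maximality of $\mathsf P$ and (14) therefore give the mutual information bounds

$$\chi\sum_mI(\mathbf 1_{m\in S};X)\le I(S;X)\le ns^2\bar\kappa.\tag{18}$$

The KL divergence of $\mathrm{Bernoulli}(p')$ from $\mathrm{Bernoulli}(p)$ is at least $(p'-p)^2/(2(p+p'))$. The same holds with $1-p$ and $1-p'$ in place of $p$ and $p'$. Let $p_m(X)$ be the posterior probability that $m\in S$. By the Cauchy–Schwarz inequality,

$$\mathbb E|p_m(X)-p_m|\le2\sqrt{\min\{p_m,1-p_m\}\,I(\mathbf 1_{m\in S};X)}.$$

Since $\sum_m\min\{p_m,1-p_m\}\le\bar\kappa$, another application of Cauchy–Schwarz and (18) give

$$\big|\mathbb E\langle\hat x,\mathbf 1_S-p\rangle\big|\le2\bar\kappa s\sqrt{n/\chi}=\bar\kappa/4.$$

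The same bound holds for $S'$. Now apply (9) to $\mathbf 1_S$ with $u=1$, and to $\mathbf 1_{S'}$ with $u=-1$. Adding and averaging yields

$$\frac{2r}{\sqrt n}\ge s\big(\bar\kappa-\mathbb E\langle\hat x,\mathbf 1_S-\mathbf 1_{S'}\rangle\big)\ge\frac{s\bar\kappa}2.$$

Thus $r\ge\kappa\sqrt\chi/128$, which is the claim. ∎

Let $\mathcal N(\kappa)$ be the covering number of $\mathcal S$ in Hamming distance. Cover each ball of radius $2\kappa$ by a maximal packing. Lemma 7 gives

$$\log\mathcal N(\kappa)\le\log\mathcal N(2\kappa)+c_0r^2\log(eM)/\kappa.$$

Summing this geometric series gives $\log\mathcal N(\kappa)\le c_0r^2\log(eM)/\kappa$ for $\kappa\ge1/2$. For smaller $\kappa$, we have $\mathcal N(\kappa)=\mathcal N(1/2)$. The Euclidean distance between indicators is the square root of their Hamming distance. Dudley's entropy bound (Talagrand, 2005, Section 1.2) therefore gives

$$\mathcal G(\{\mathbf 1_S:S\in\mathcal S\})\le\sqrt{32}\,r+c_0\int_0^{\sqrt M}\sqrt{\log\mathcal N(t^2)}\,dt\le c_0\,r\log^{3/2}(eM).\tag{19}$$

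Now let $R/\sqrt n$ be the supremum of $\mathcal E(w)$ over all instances and all $w\in\mathcal W$. By (16), each $w=c\mathbf 1_S\in\mathcal W$ has $c\le\|w\|\le\sqrt{32}R$. The vectors with $c\le R/M$ form a class of width at most $R$. The others fall into $O(\log(eM))$ classes, within each of which $c$ varies by a factor of at most two. By (19), each of these classes has width at most $c_0R\log^{3/2}(eM)$.

For each class, $\max_w|\langle\zeta,w\rangle|$ is a $\sqrt{32}R$-Lipschitz function of the Gaussian vector $\zeta$. By Gaussian concentration, taking the maximum over the classes adds at most $c_0R\sqrt{\log(eM)}$ to the largest of their widths. Hence $\mathcal G(\mathcal W)\le c_0R\log^{3/2}(eM)$, which proves part (c). ∎

## Appendix D: Finite Hypothesis Classes

**Theorem 4.** *Let $\mathcal H$ be a finite class of models with arbitrary losses in $[0,1]$, all of which can be evaluated on each sample. Put $P=|\mathcal H|+1$. There is an algorithm returning one randomized predictor per block whose error against the best model in $\mathcal H$, for every mixture $w$, is at most*

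$$c_0\Big(\sqrt{\frac{\log(8P)}{Mn}}+H^2(w,\bar w)\sqrt{\frac{\log(8MP)}n}\Big).$$

**Proof.** Predictors are distributions over models, so their losses are linear. We adapt B-SGD to any set of at most $P$ experts.

Keep one scalar sum $V_m(i)$ for each expert $i$. Compute $p(i)$ by Line 5, using the default tests with weights $\pi_j/P$ in place of $\pi_j$. Play the distribution proportional to the positive part of $p$, or a fixed distribution if that part is zero. Let $r(i)$ be the loss played minus the loss of expert $i$. Set $v(i)=r(i)$ if $p(i)\ge0$, and $v(i)=\max\{r(i),0\}$ otherwise.

Then $v(i)\ge r(i)$, $|v(i)|\le1$, and $\sum_ip(i)v(i)\le0$. Apply the proof of Lemma 2 to the potential summed over experts. The certificates $L_m(i)=V_m(i)/k$ satisfy (5), and

$$|L_m(i)|\le\Lambda:=\sqrt{\frac{8\log(8MP)}k},\qquad\Big|\frac1M\sum_mL_m(i)\Big|\le\epsilon:=\sqrt{\frac{8\log(8P)}{kM}}.$$

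Run Chains 1 and 2 over $\mathcal H$. Run Chain 3 over the $P$ experts that predict, in block $m$, with $z_m$ or with $(1-\lambda_m(i))z_m+\lambda_m(i)\delta_i$, where $\delta_i$ is the point mass on $i\in\mathcal H$. Let $y_m$ be its average prediction in block $m$. In the comparison, average the observed loss differences between $z_m$ and $y_m$.

Inequalities (8) and (11) hold with these values of $\Lambda$ and $\epsilon$, for $q=\bar w$ and $u\in\mathcal H$. The tail estimate in Lemma 5 only improves as $\Lambda$ grows. Lemmas 4 to 6 therefore apply, and the error is at most $4\epsilon+154\Lambda H^2(w,\bar w)$. ∎
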